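\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{Approximately sufficient sketches for Bayesian regression\\ with log-concave errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of a data set has to be kept for Bayesian linear regression with non-Gaussian errors. Suppose that $n$ responses follow a linear model with $d$ coefficients, an arbitrary fixed design, and independent errors with known log-concave densities. We show that $O(d^2/\varepsilon^2)$ weighted observations and one affine function form an $\varepsilon$-sufficient statistic. The implied constant is absolute and no smoothness is required, so Laplace, uniform and one-sided exponential errors are included. The same sketch serves every proper prior: on average over the prior predictive distribution, it recovers the posterior within total variation distance $\varepsilon$. Its construction reads the data more than once. It takes $O(n(d^2+\log n))$ expected operations and $O(\log n)$ moment computations on small intermediate sketches. Conversely, for Laplace errors, large $d$ and small $\varepsilon\ge d^{-O(1)}$, there are a design and a prior for which every summary of this accuracy needs $\Omega(d^2\varepsilon^{-2}\log(d/\varepsilon))$ bits, even if the design is available for free.
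\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the linear model $Y=X\beta+\xi$ with $X\in\R^{n\times d}$ and $n\gg d$. \citet{Geppert} proposed to replace $[X,Y]$ by a sketch whose size does not depend on $n$ and to run the Bayesian analysis on the sketch. They proved a Wasserstein bound for Gaussian errors with Gaussian or flat priors, interpreted it as a form of approximate sufficiency, and left other likelihoods and more general priors open.

Gaussian regression is special because it has exact sufficient statistics of bounded dimension. Among smooth models with a common support, only exponential families have them \citep{Koopman}. For other errors the first question is therefore whether a small summary that preserves the posterior exists at all. We answer this question for all log-concave error distributions, assuming that the responses follow the model.

Let $x_i^T$ be the rows of $X$, and let $\xi_i$ have the density $e^{-\varphi_i}$ with $\varphi_i$ convex. Our sketch consists of a set $I$ of at most $k$ observations, weights $w_i>0$ and an affine function $\psi$. It is used as follows:
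\[
\begin{array}{ccc}
\Lik(b)=\exp\Big(-\sum\limits_{i=1}^n\varphi_i(Y_i-x_i^Tb)\Big)
&\longrightarrow&
\tL(b)=\exp\Big(-\psi(b)-\sum\limits_{i\in I}w_i\varphi_i(Y_i-x_i^Tb)\Big)\\
\downarrow&&\downarrow\\[2pt]
p_{\rm post}\propto \Lik\cdot p_{\rm pre}&\approx&\widetilde p_{\rm post}\propto\tL\cdot p_{\rm pre}.
\end{array}
\]
Our main result, Theorem~\ref{thm:posterior}, states that
\begin{equation}
\label{eq:main}
\E\,\TV(p_{\rm post},\widetilde p_{\rm post})\le \frac{C\,d}{\sqrt k}
\end{equation}
for every proper prior $p_{\rm pre}$. The expectation is over $\beta\sim p_{\rm pre}$, the errors and the randomness of the sketch. The constant $C$ is absolute, so $n$, the leverage and conditioning of $X$, and the shape of the error densities play no role. The prior is not used in the construction. It may be hierarchical, multimodal or discrete. For the flat prior, (\ref{eq:main}) holds at every fixed value of $\beta$.

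The sketch is also approximately sufficient in the sense of \citet{LeCam}. Given the sketch and the design, one can simulate all $n$ responses with nearly the correct joint law, whatever $\beta$ is (Corollary~\ref{cor:lecam}).

The size $k=O(d^2/\varepsilon^2)$ needed for accuracy $\varepsilon$ in (\ref{eq:main}) cannot be improved in general. For Laplace errors, large $d$ and small $\varepsilon\ge d^{-O(1)}$, Theorem~\ref{thm:lower} gives an instance on which any summary, of whatever form, occupies $\Omega(d^2/\varepsilon^2)$ words of logarithmic length.

The upper bound does not rest on a normal approximation, which can fail here. With uniform errors, for example, the likelihood is constant on a polytope for every $n$. The idea is that an observation matters individually only to the extent that its log-likelihood is \emph{curved} on the scale of the posterior, because the linear parts can be added up exactly. We show that the curvature of an observation is controlled, on average, by a Bayesian analogue of its leverage score. These scores sum to at most $d$, as they do in least squares.

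Our setting differs from that of \citet{Geppert} in both directions. Their sketch is an oblivious linear map, works in one pass, and comes with a bound for arbitrary responses. Ours adapts to the data, needs several passes, and relies on correctly specified error densities, including their scale. On the other hand, their bound contains the residual norm, so for fixed $k$ it grows like $\sqrt n$ when measured in posterior standard deviations. The bound (\ref{eq:main}) controls all posterior probabilities uniformly in $n$.

\section{Background and Related Work}
\label{sec:background}

Many sketches and coresets approximate a loss function within a factor $1\pm\varepsilon$, see for instance \citet{Dasgupta}, \citet{Jambulapati} and \citet{Ding}. A negative log-likelihood is typically of order $n$. Such a guarantee therefore allows additive errors of order $\varepsilon n$ and does not by itself control posterior probabilities.

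Bayesian coresets aim at the posterior directly \citep{Huggins16,CampbellBroderick}. \citet{Naik} analyze them under strong log-concavity and smoothness conditions. The closest general result that we know of is due to \citet{Campbell}. Under subexponentiality and alignment conditions on the model, a subsample of size $\operatorname{polylog}n$, with weights optimized for a given prior, keeps the Kullback--Leibler divergence bounded as $n\to\infty$. The same paper shows that in regular models, plain importance weighting with probabilities of order $1/n$ needs a constant fraction of the data. The affine term in our sketch removes that obstacle.

A second line of work summarizes the log-likelihood by polynomials. This includes the statistics of \citet{Huggins17} and the quadratic approximations behind Bernstein--von Mises theorems, of which \citet{Lee} and \citet{Brunel} give recent online and log-concave versions. \citet{HayashiTan} determine the asymptotic memory needed for approximate sufficiency in regular parametric families. When the error density has jumps, the limiting likelihood is not Gaussian \citep{IH}, and no quadratic summary describes it. We are not aware of an earlier total variation guarantee whose size is polynomial in $d$, independent of $n$, and uniform over designs, priors and log-concave errors.

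We use several known ideas. Sampling by individual scores follows the sensitivity framework of \citet{Langberg}. Summing Taylor terms exactly and subsampling only the remainders is the control variate technique of subsampling MCMC \citep{Bardenet,Quiroz}. The link between flat-prior posteriors and sampling distributions goes back to \citet{Pitman}. Identity (\ref{eq:dof}) below is an integration by parts in the spirit of \citet{Stein}. Recursive halving and its leave-one-out analysis were developed for leverage scores by \citet{Cohen}. Our main additions are the bound on the total curvature (Lemmas~\ref{lem:one}--\ref{lem:scores}), the control of the tails of the sketched likelihood (Lemma~\ref{lem:sampling}) and the lower bound.

\section{Preliminaries}
\label{sec:prelim}

\subsection{General notation}

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section~\ref{sec:lower}. For $S\subseteq[n]$, the rows of $X$ and $Y$ with indices in $S$ form $X_S$ and $Y_S$. Zero rows of $X$ carry no information on $\beta$, so we assume that there are none.

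\subsection{Bayesian regression}

Throughout, $X$ is fixed and $Y_i=x_i^T\beta+\xi_i$. The errors are independent with known densities $f_i=e^{-\varphi_i}$, where $\varphi_i:\R\to\R\cup\{\infty\}$ is convex and lower semicontinuous. The likelihood and its normalized version are
\[
\Lik_y(b)=\prod_{i=1}^n f_i(y_i-x_i^Tb),\qquad
\pi_y(b)=\frac{\Lik_y(b)}{\int\Lik_y(b')\dd b'} .
\]
Lebesgue integrals over $b$ are taken over the rowspace of $X$, so no rank assumption is needed. The denominator is always finite, and it is almost surely positive at $y=Y$. Thus $\pi_Y$ is the posterior for the flat prior. We write $\pi_S$ for the same distribution computed from $[X_S,Y_S]$, which lives on the rowspace of $X_S$. Unless a prior is mentioned, $\beta$ is fixed and arbitrary.

Call a function $G$ \emph{invariant} if $G(y+Xu,b+u)=G(y,b)$ for all $u\in\R^d$. As far as invariant functions can tell, the true parameter is a draw from $\pi_Y$.

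\begin{observation}
\label{obs:inv}
Let $z$ range over the orthogonal complement of the columnspace of $X$. There is a number $\kappa_X>0$ such that every invariant measurable $G\ge0$ satisfies
\begin{align}
\int G(y,\beta)\dd y&=\kappa_X\iint G(z,b)\dd b\dd z,\label{eq:change}\\
\E\,G(Y,\beta)&=\E\int G(Y,b)\,\pi_Y(b)\dd b.\label{eq:pitman}
\end{align}
\end{observation}
\begin{proof}
Substituting $y=z+Xu$ and using $G(y,\beta)=G(z,\beta-u)$ gives (\ref{eq:change}), with $\kappa_X$ the Jacobian. The functions $\Lik_y(b)$ and $\int G(y,b')\pi_y(b')\dd b'$ are invariant as well. By (\ref{eq:change}), both sides of (\ref{eq:pitman}) therefore equal $\kappa_X\iint G(z,b)\Lik_z(b)\dd b\dd z$.
\end{proof}

Let $m_i^S$ and $s_i^S$ be the mean and standard deviation of $x_i^Tb$ under $\pi_S$. If $x_i$ is not in the rowspace of $X_S$, we set $s_i^S=\infty$. The effect of one further observation is described by a one-dimensional model.

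\begin{observation}
\label{obs:loo}
Let $i\notin S$ and $s_i^S<\infty$. Let $\rho$ be the density of $x_i^Tb-m_i^S$ under $\pi_S$, and let $t=x_i^T\beta-m_i^S$. Given $\rho$, the variables $t$ and $\xi_i$ are independent with densities $\rho$ and $f_i$. The law of $x_i^Tb-m_i^S$ under $\pi_{S\cup\{i\}}$ is the conditional law of $t$ given $\rho$ and $t+\xi_i$.
\end{observation}
\begin{proof}
The pair $(\rho,x_i^Tb-m_i^S)$ is invariant, so (\ref{eq:pitman}) for the data in $S$ gives the conditional law of $t$. The error $\xi_i$ is independent of $Y_S$. Since $Y_i-m_i^S=t+\xi_i$, both laws in the last claim have a density proportional to $u\mapsto\rho(u)f_i(t+\xi_i-u)$.
\end{proof}

\subsection{Metrics and log-concave distributions}

For probability densities we use $\TV(p,q)=\frac12\int|p-q|$ and $H^2(p,q)=1-\int\sqrt{pq}$. The Hellinger distance $H$ is a metric, $H^2$ is convex in each argument, and $\TV^2\le2H^2$. For nonnegative functions $p,q$ with finite positive integrals, the triangle inequality gives
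\begin{equation}
\label{eq:normalize}
\Big(\int p\Big)\,\TV\Big(\frac{p}{\int p},\frac{q}{\int q}\Big)\le\int|p-q| .
\end{equation}

Marginals and convolutions of log-concave densities are log-concave \citep{Prekopa}. We also need the following standard facts.
\begin{enumerate}
\item[(F1)] There is an absolute $a\in(0,1]$ such that every log-concave density $\rho$ on $\R$ with mean $0$ and variance $1$ satisfies $\rho(t)\ge a$ for $|t|\le2a$, and $\rho(t)\le Ce^{-2a|t|}$ for all $t$ \citep{LV,KimSamworth}.
\item[(F2)] Let $\nu$ be a log-concave distribution and let $N(b)$ be a seminorm of the vector $(1,b)$. If $\nu(N\le r)\ge2/3$, then $\E_\nu N^8\le Cr^8$. This follows by integrating the tail bound in the lemma of \citet{Borell}.
\item[(F3)] If $t\sim\nu$ is real and log-concave with mean $m$ and standard deviation $s$, then $\E(1+|t-m|/s)^8\le C$. If $\nu'$ is log-concave with corresponding values $m',s'$ and $\TV(\nu,\nu')\le1/5$, then $|m'-m|+s'\le\Lambda s$ for an absolute $\Lambda\ge1$. Moreover, $s'\to s$ as $\TV(\nu,\nu')\to0$.
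\end{enumerate}
Fact (F3) follows from (F2), because both distributions give mass at least $8/9-1/5>2/3$ to $[m-3s,m+3s]$. The bound on the eighth moment supplies the uniform integrability for the last claim.

\begin{definition}[curvature]
For $r\in\R$ and $h\ge0$ let
\[
\Delta_i(r,h)=\min\{1,\ \varphi_i(r+h)+\varphi_i(r-h)-2\varphi_i(r)\},
\qquad \omega_i(h)=\E\,\Delta_i(\xi_i,h).
\]
We set $\Delta_i(r,h)=1$ if one of the values $\varphi_i(r\pm h)$ is infinite, and $\omega_i(\infty)=1$.
\end{definition}

For small $h$, the function $\omega_i(h)$ is of order $h^2$ for Gaussian and Laplace errors and of order $h$ for uniform errors. The next observation lets us treat all cases together.

\begin{observation}
\label{obs:curv}
Let $H_i(h)$ be the Hellinger distance between $f_i(\cdot+h)$ and $f_i(\cdot-h)$. Then
\begin{align}
\Delta_i(r',h')&\le\Delta_i(r,h)&&\text{if }|r'-r|+h'\le h,\label{eq:shift}\\
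\omega_i(h)/3&\le H_i^2(h)\le\omega_i(h),\label{eq:hell}\\
\omega_i(lh)&\le3(1+l)^2\omega_i(h)&&\text{for }l\ge0.\label{eq:doubling}
\end{align}
\end{observation}
\begin{proof}
For (\ref{eq:shift}) we may assume that $\varphi_i$ is finite on $[r-h,r+h]$. The second difference then equals $\int(h-|u-r|)_+\,\varphi_i''(\mathrm du)$, where $\varphi_i''$ is a nonnegative measure. The integrand dominates the one for $(r',h')$.

By log-concavity, $f_i(r+h)f_i(r-h)$ vanishes wherever $f_i(r)$ does. Hence $H_i^2(h)=\E[1-e^{-D/2}]$, where $D$ is the untruncated second difference at $\xi_i$. Since $\frac13\min\{1,D\}\le1-e^{-D/2}\le\min\{1,D\}$, we get (\ref{eq:hell}). Finally, $H_i(jh)\le jH_i(h)$ for integers $j\ge0$ by the triangle inequality. Taking $j=\lceil l\rceil$ and using (\ref{eq:shift}) and (\ref{eq:hell}) yields (\ref{eq:doubling}).
\end{proof}

\subsection{Sketches with an affine correction}
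\label{sec:sketch}

\begin{definition}[sketch]
A sketch of size $k$ consists of observations $(i,x_i,y_i)$, $i\in I$, with $|I|\le k$, weights $w_i>0$, and an affine function $\psi$ that depends on $b$ only through $Xb$. Its likelihood and its error are
\[
\tL_y(b)=\exp\Big(-\psi(b)-\sum_{i\in I}w_i\varphi_i(y_i-x_i^Tb)\Big),
\qquad
\err=\min\Big\{1,\frac{\int|\tL_y-\Lik_y|}{\int\Lik_y}\Big\}.
\]
A procedure may also report failure, which we record as $\tL_y=0$. We set $\err=1$ if $\int\Lik_y=0$. A procedure is equivariant if $\tL_y(b)$ is invariant for every value of its internal randomness.
\end{definition}

Note that $\tL_y$ is log-concave and that one evaluation takes $O(kd)$ operations. Our construction starts from a \emph{pilot}, that is, from guesses $m_i\in\R$ and $s_i\in(0,\infty]$ for the location and spread of each $x_i^T\beta$.

\begin{enumerate}
\item \textbf{Scores.} If $s_i=\infty$, let $\sigma_i=1$. Otherwise let
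\[
\sigma_i=\frac1n+\max_{l\in\{1,2,4,\dots\},\ l\le n}l^{-3}\Delta_i(y_i-m_i,\,ls_i).
\]
\item \textbf{Sampling.} Let $K=k/(2\sum_i\sigma_i)$ and $p_i=\min\{1,K\sigma_i\}$. Independently for each $i$, let $w_i=1/p_i$ with probability $p_i$, and $w_i=0$ otherwise. Let $I=\{i:w_i>0\}$. Report failure if $K<1$ or $|I|>k$.
\item \textbf{Correction.} For $p_i<1$ let $T_i$ be a supporting line of $\varphi_i$ at $y_i-m_i$. Let
\[
\psi(b)=\sum_{i:\,p_i<1}(1-w_i)\,T_i(y_i-x_i^Tb).
\]
\end{enumerate}
The supporting lines exist. Indeed, $K\ge1$ and $p_i<1$ imply $\sigma_i<1$, so $s_i<\infty$ and $\varphi_i$ is finite near $y_i-m_i$.

For $s_i<\infty$, the score bounds the curvature on all scales:
\begin{equation}
\label{eq:allscales}
\Delta_i(y_i-m_i,\tau s_i)\le8(1+\tau)^3\sigma_i\qquad\text{for all }\tau\ge0 .
\end{equation}
To see this, round $\max\{1,\tau\}$ up to a power $l$ of two. If $l\le n$, the left side is at most $l^3\sigma_i$ by (\ref{eq:shift}). If $l>n$, then $l^3\sigma_i\ge1$.

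We measure the quality of a pilot by
\[
\Gamma=\sum_{i=1}^n\sigma_i\int(1+\tau_i(b))^6\,\pi_y(b)\dd b,
\qquad\text{where }\tau_i(b)=\frac{|x_i^Tb-m_i|}{s_i}
\]
and $\tau_i=0$ if $s_i=\infty$. We always have $\Gamma\ge\sum_i\sigma_i\ge1$.

\section{Theory}

We first bound the error of the sketch in terms of $\Gamma$ and show that $\E\,\Gamma=O(d)$ for a natural pilot. We then pass from the likelihood to arbitrary priors, and end with the lower bound.

\subsection{Approximating the likelihood}

The first lemma holds for arbitrary responses. Its main difficulty is that dropping observations could create mass in regions where the original likelihood is tiny or zero. A variance bound under $\pi_y$ does not see those regions, so we use the log-concavity of $\tL_y$ to control them.

\begin{lemma}
\label{lem:sampling}
Fix $y$ with $\int\Lik_y>0$ and fix a pilot. Then $\E[\err]\le C\,\Gamma/\sqrt k$, where the expectation is over the weights.
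\end{lemma}
\begin{proof}
If $K<1$, then $\Gamma>k/2$ and the claim is trivial. Assume $K\ge1$. The mean and variance of $|I|$ are at most $k/2$, so $\PP(|I|>k)\le2/k$. It thus suffices to analyze the construction without the size check. Divide $\Lik_y$ and $\tL_y$ by $\int\Lik_y$ and call the results $\pi$ and $\lambda$. Define
\[
v(b)=\frac{64}{K}\sum_i\sigma_i(1+\tau_i(b))^6,
\qquad \delta=\int v\,\pi\le\frac{128\,\Gamma^2}{k}.
\]
The function $v$ is finite and convex, and $v^{1/6}$ is a seminorm of $(1,b)$. We will show that $\E[\err]\le C\sqrt\delta$, for which we may assume that $\delta$ is below a small absolute constant.

\emph{The region $\{v<1\}$.} For $p_i<1$ let $D_i(b)=(\varphi_i-T_i)(y_i-x_i^Tb)\ge0$. The values of $\varphi_i-T_i$ at two points symmetric about $y_i-m_i$ add up to the second difference. Hence $\min\{1,D_i(b)\}\le\Delta_i(y_i-m_i,\tau_i(b)s_i)$, and (\ref{eq:allscales}) gives
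\[
\sum_{i:\,p_i<1}\frac{\min\{1,D_i(b)\}^2}{p_i}\le v(b).
\]
If $v(b)<1$, all $D_i(b)$ are therefore less than $1$, and $\lambda(b)=\pi(b)\exp(\sum Z_i)$ with $Z_i=(1-w_i)D_i(b)$. The $Z_i$ are independent, centered, at most $1$, and have variance at most $D_i(b)^2/p_i$. Using $e^u\le1+u+2u^2$ for $u\le2$ and $\E\exp(\sum Z_i)\ge1$, we obtain
\[
\E\Big(\exp\Big(\sum Z_i\Big)-1\Big)^2\le e^{8v(b)}-1\le Cv(b).
\]
Consequently, $U=\int_{\{v<1\}}|\lambda-\pi|$ satisfies $\E\,U\le C\int\sqrt v\,\pi\le C\sqrt\delta$.

\emph{The region $\{v\ge1\}$.} Its $\pi$-mass is at most $\delta$, and $\PP(U>1/20)\le C\sqrt\delta$. It remains to show that $U\le1/20$ implies $\int_{\{v\ge1\}}\lambda\le C\delta$. If $U\le1/20$, then Markov's inequality for $v$ gives
\[
\int_{\{v<20\delta\}}\lambda\ge0.9,\qquad\int_{\{v<1\}}\lambda\le1.05 .
\]
Let $B$ be any convex set with
\begin{equation}
\label{eq:B}
\int_B\lambda\le1.3\qquad\text{and}\qquad\int_{B\cap\{v<20\delta\}}\lambda\ge0.88 .
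\end{equation}
The normalized restriction $\nu$ of $\lambda$ to $B$ is log-concave and has $\nu(v<20\delta)>2/3$. By (F2), $\nu(v\ge1)\le\E_\nu v\le C\delta$. For small $\delta$ it follows that
\begin{equation}
\label{eq:Bconcl}
\int_{B\cap\{v\ge1\}}\lambda\le C\delta
\qquad\text{and}\qquad\int_B\lambda\le1.05+C\delta<1.3 .
\end{equation}

Suppose that $\int\lambda>1.3$, where the integral may be infinite. Choose a ball $B_0$ with $\int_{B_0}\lambda>1.3$ that satisfies the second condition in (\ref{eq:B}). Consider the $\lambda$-mass of $B_0\cap\{v<u\}$ for $u\ge1$. It is continuous in $u$, since $\lambda$ is bounded on $B_0$ and the level sets of a convex function above its infimum are null sets. It starts at $1.05$ or less and eventually exceeds $1.3$. So one of these convex sets has mass exactly $1.3$ and satisfies (\ref{eq:B}), which contradicts (\ref{eq:Bconcl}).

Therefore the whole space satisfies (\ref{eq:B}), and (\ref{eq:Bconcl}) completes the proof.
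\end{proof}

To bound $\Gamma$ we use the randomness of the errors. The key is an inequality for the one-dimensional model of Observation~\ref{obs:loo}. Its left side plays the role of a leverage score. For Gaussian $t$ and standard Gaussian $r$ it equals $s^2/(1+s^2)$. We drop the index $i$.

\begin{lemma}
\label{lem:one}
Let $r$ have the density $f=e^{-\varphi}$, where $\varphi$ is convex, finite and has a Lipschitz derivative. Let $t$ be independent of $r$, with a log-concave density $\rho$ of mean $0$ and standard deviation $s$. Then
\[
\E\,\Cov\big(r,\varphi'(r)\,\big|\,t+r\big)\ge c\,\omega(s).
\]
\end{lemma}
\begin{proof}
Both sides are unchanged when $r$ and $t$ are rescaled together, so let $s=1$. Let $a$ be as in (F1) and let $q=f*\rho$. The left side equals $\int M(y)\dd y$, where
\[
M(y)=\frac1{q(y)}\iint_{r>r'}(r-r')\big(\varphi'(r)-\varphi'(r')\big)f(r)f(r')\,\rho(y-r)\rho(y-r')\dd r\dd r' .
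\]
The integrand is nonnegative. Let $A=\{u:|\varphi'(u)|\le a\}$, which is a closed interval containing a mode $u_0$ of $f$. Let $F(u)=\int_{u-a}^{u+a}f$. We first show that
\begin{equation}
\label{eq:local}
M(y)\ge c\,F(u)\,\Delta(u,a)\qquad\text{for }u\in A,\ |y-u|\le a .
\end{equation}

Write $f(u+x)=f(u)e^{-\varphi'(u)x}g(x)$. Then $g(0)=1$, and $g$ is nonincreasing in $|x|$ on each side of $0$. Let $G_\pm=\int_0^ag(\pm x)\dd x$ and $G=G_++G_-$. We have $F(u)\le Cf(u)G$. Since $g(\pm x)\le G_\pm/a$ for $x\ge a$, (F1) also gives
\[
q(y)\le Cf(u)\int g(x)e^{-a|x|}\dd x\le Cf(u)G .
\]
Restrict the double integral to $r=u+x$ and $r'=u-x'$ with $x,x'\in[0,a]$. Both factors $\rho$ are then at least $a$, and
\[
(r-r')\big(\varphi'(r)-\varphi'(r')\big)\ge x'\,\frac{|g'(x)|}{g(x)}+x\,\frac{|g'(-x')|}{g(-x')} .
\]
Because $g\le1$, we have $\int_0^axg(\pm x)\dd x\ge G_\pm^2/2$. The double integral is therefore at least
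\[
c\,f(u)^2\big[(1-g(a))\,G_-^2+(1-g(-a))\,G_+^2\big].
\]
If $G_-$ and $G_+$ are within a factor $2$ of each other, the bracket is at least $G^2(1-g(a)g(-a))/9$. Otherwise, say $G_-<G_+/2\le a/2$. Then $g(-a)<1/2$ and the bracket is at least $G^2/8$. Since $1-g(a)g(-a)\ge\Delta(u,a)/2$, it is at least $cG^2\Delta(u,a)$ in both cases. Dividing by $q(y)$ proves (\ref{eq:local}).

Let $\mathcal U=A\cap(u_0+\frac a2\mathbb Z)$. Every $y$ is within distance $a$ of at most five points of $\mathcal U$, so
\[
\int M(y)\dd y\ge c\,W,\qquad\text{where }W=\sum_{u\in\mathcal U}F(u)\Delta(u,a).
\]
By (\ref{eq:doubling}) it remains to show that $\omega(a/2)\le CW$. Every point of $A$ is within distance $a/2$ of $\mathcal U$. Hence (\ref{eq:shift}) gives $\int_A\Delta(r,a/2)f(r)\dd r\le W$, and we only need $\PP(r\notin A)\le CW$.

Suppose that $A$ has a finite right endpoint $u_1$, so that $\varphi'(u_1)=a$. Then $f(x+a)\le e^{-a^2}f(x)$ for $x\ge u_1$. As $f$ is nonincreasing to the right of $u_0$,
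\[
\PP(r>u_1)\le C\int_{u_1}^{u_1+a}f\le CF(u)\qquad\text{for all }u\in\mathcal U\text{ with }u\ge u_0 .
\]
For these $u$ the intervals $[u,u+a/2]$ cover $[u_0,u_1]$, on which $\varphi'$ increases by $a$. Furthermore,
\[
\Delta(u,a)\ge\min\Big\{1,\frac a2\big(\varphi'(u+a/2)-\varphi'(u)\big)\Big\}.
\]
So the values $\Delta(u,a)$ at these points sum to at least $a^2/2$, and $\PP(r>u_1)\le CW$. The left endpoint is handled in the same way.
\end{proof}

We now sum over the observations. The constant in Lemma~\ref{lem:one} does not depend on the Lipschitz constant of $\varphi'$, which allows us to remove the smoothness assumption.

\begin{lemma}
\label{lem:sum}
For all log-concave error densities and every $S\subseteq[n]$,
\[
\sum_{i\in S}\E\,\omega_i\big(s_i^{S\setminus\{i\}}\big)\le Cd .
\]
\end{lemma}
\begin{proof}
We have $s_i^{S\setminus\{i\}}=\infty$ only if deleting row $i$ lowers the rank of $X_S$. There are at most $d$ such rows, and each contributes $1$.

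For the other rows, first assume that all $\varphi_i$ are finite with Lipschitz derivatives. Let $r_i=Y_i-x_i^Tb$ and $V(b)=\sum_{i\in S}\varphi_i(r_i)$, and let $\mu$ be the mean of $\pi_S\propto e^{-V}$. This density has exponentially decaying tails, so integration by parts yields
\begin{equation}
\label{eq:dof}
\sum_{i\in S}\Cov_{\pi_S}\big(r_i,\varphi_i'(r_i)\big)
=\E_{\pi_S}\big[(b-\mu)^T\nabla V(b)\big]=\operatorname{rank}X_S\le d .
\end{equation}
Every term is nonnegative because $\varphi_i'$ is nondecreasing. By Observation~\ref{obs:loo} for $S\setminus\{i\}$ and by Lemma~\ref{lem:one}, the $i$-th term has expectation at least $c\,\E\,\omega_i(s_i^{S\setminus\{i\}})$. This proves the claim in the smooth case.

In general, convolve each $f_i$ with $N(0,\eta^2)$. The resulting density is positive and log-concave, and the second derivative of its negative logarithm lies in $[0,\eta^{-2}]$. By (\ref{eq:hell}) it suffices to show that $\E\,H_i^2(s_i^{S\setminus\{i\}})$ converges to its unsmoothed value as $\eta\to0$. The smoothed densities converge in $L_1$, so the functions $H_i^2$ converge uniformly to their bounded continuous limit. The law of $Y_{S\setminus\{i\}}$ converges in total variation. Decompose this vector as in Observation~\ref{obs:inv}. Then the law of its component $z$ converges in total variation. By (\ref{eq:normalize}), the conditional law given $z$ converges in total variation, in probability over $z$. Up to a reflection and a translation, this conditional law is $\pi_{S\setminus\{i\}}$. Thus (F3) shows that $s_i^{S\setminus\{i\}}$ converges in distribution, as required.
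\end{proof}

The next lemma shows that the posterior of a random half of the data is a good pilot.

\begin{lemma}
\label{lem:scores}
Let $S$ contain each index independently with probability $1/2$, independently of the errors. The pilot $m_i=m_i^S$, $s_i=s_i^S$ satisfies $\E\,\Gamma\le Cd$.
\end{lemma}
\begin{proof}
By (\ref{eq:pitman}), $\E\,\Gamma=\sum_i\E[\sigma_i(1+\tau_i(\beta))^6]$. We claim that for every fixed $S$ and every $i\in[n]$,
\begin{equation}
\label{eq:site}
\E\big[\sigma_i(1+\tau_i(\beta))^6\big]\le\frac Cn+C\,\E\,\omega_i\big(s_i^{S\setminus\{i\}}\big).
\end{equation}
This implies the lemma. Indeed, for random $S$ the set $S\setminus\{i\}$ is independent of the event $i\in S$, so Lemma~\ref{lem:sum} gives
\[
\sum_{i=1}^n\E\,\omega_i\big(s_i^{S\setminus\{i\}}\big)
=2\,\E\sum_{i\in S}\omega_i\big(s_i^{S\setminus\{i\}}\big)\le Cd .
\]

To prove (\ref{eq:site}), write $m^\circ,s^\circ$ for the mean and standard deviation belonging to $S\setminus\{i\}$. We have $\sigma_i\le2$, and $\E(1+\tau_i(\beta))^6\le C$ by (\ref{eq:pitman}) for the data in $S$ and by (F3). This settles the case $s^\circ=\infty$.

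Otherwise let $\rho$ and $t=x_i^T\beta-m^\circ$ be as in Observation~\ref{obs:loo} for $S\setminus\{i\}$. Put $\tau^\circ=|t|/s^\circ$ and
\[
\sigma^\circ=\sum_{l\in\{1,2,4,\dots\}}l^{-3}\Delta_i\big(\xi_i,(\tau^\circ+\Lambda l)s^\circ\big).
\]
Since $Y_i-m_i=\xi_i+t+(m^\circ-m_i)$, inequality (\ref{eq:shift}) shows that
\begin{equation}
\label{eq:dominate}
\sigma_i\le1/n+\sigma^\circ\qquad\text{whenever }|m_i-m^\circ|+s_i\le\Lambda s^\circ .
\end{equation}
As $\xi_i$ is independent of $(\rho,t)$, inequality (\ref{eq:doubling}) gives $\E[\sigma^\circ\mid\rho,t]\le C(1+\tau^\circ)^2\omega_i(s^\circ)$. By Observation~\ref{obs:loo} and (F3),
\begin{equation}
\label{eq:circ}
\E\big[\sigma^\circ(1+\tau^\circ)^6\big]\le C\,\E\,\omega_i(s^\circ).
\end{equation}
If $i\notin S$, then $(m_i,s_i)=(m^\circ,s^\circ)$, and (\ref{eq:site}) follows from (\ref{eq:dominate}) and (\ref{eq:circ}).

If $i\in S$, then $\sigma_i$ is an invariant function of $Y_S$. So (\ref{eq:pitman}) for the data in $S$ and (F3) bound the left side of (\ref{eq:site}) by $C\,\E\,\sigma_i$. Let $\rho'$ be the conditional density of $t$ given $\rho$ and $t+\xi_i$. By Observation~\ref{obs:loo} and (F3), the condition in (\ref{eq:dominate}) holds unless $\TV(\rho,\rho')>1/5$. Hence
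\[
\E\,\sigma_i\le1/n+\E\,\sigma^\circ+C\,\E\,H^2(\rho,\rho').
\]
Now condition on $\rho$. The mean of $H^2(\rho,\rho')$ is the squared Hellinger distance between the joint law of $(t,t+\xi_i)$ and the product of its marginals. Computing this distance by conditioning on $t$, and letting $t'$ be an independent copy of $t$, we get
\begin{align*}
\E\,H^2(\rho,\rho')&=\E\,H^2\big(f_i(\cdot-t),f_i*\rho\big)\\
&\le\E\,H^2\big(f_i(\cdot-t),f_i(\cdot-t')\big)
\le\E\,\omega_i(|t-t'|/2)\le C\omega_i(s^\circ).
\end{align*}
The three inequalities use convexity, (\ref{eq:hell}) and (\ref{eq:doubling}). Together with (\ref{eq:circ}), this proves (\ref{eq:site}).
\end{proof}

The pilot is needed only to constant accuracy, so it can be read off from a sketch of the half sample. A \emph{moment computation} takes a sketch whose normalized likelihood has mean $\mu$ and covariance $\Sigma$. It returns $\hat\mu,\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ and $(x^T(\hat\mu-\mu))^2\le x^T\Sigma x$ for all $x$. Its output is arbitrary if the likelihood cannot be normalized. The exact moments are one valid answer. Approximating them is the standard rounding problem for log-concave densities \citep{LV}, which we count as a subroutine.

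\begin{theorem}
\label{thm:likelihood}
Let $X$ be arbitrary, let the errors be independent with known log-concave densities, and let $k\ge1$. There is an equivariant randomized procedure that returns a sketch of size $k$ such that, for every true $\beta$,
\[
\E[\err]\le\frac{Cd}{\sqrt k}.
\]
It uses $O(n(d^2+\log n))$ operations in expectation, where a value or subgradient of $\varphi_i$ counts as one operation. In addition, it uses $O(\log n)$ moment computations on sketches of size $O(k\log^2n)$.
\end{theorem}
\begin{proof}
If $k\ge n$, keep all observations. Otherwise subtract the least squares fit from $Y$, run the following procedure on the residuals, and translate the result back. This makes the procedure equivariant and does not change any invariant quantity in the analysis.

Let $M=\lceil2\log_2n\rceil$ and $S_0=[n]$. Obtain $S_{j+1}$ by keeping each element of $S_j$ independently with probability $1/2$. Report failure if $S_M\neq\emptyset$, which has probability at most $1/n\le1/k$. For $j=M-1,\dots,0$, apply the construction of Section~\ref{sec:sketch} to the data in $S_j$, with size $k_j=kM^2$ for $j\ge1$ and $k_0=k$. The pilot is $\hat m_i=x_i^T\hat\mu$ and $\hat s_i=(x_i^T\hat\Sigma x_i)^{1/2}$, where $\hat\mu,\hat\Sigma$ come from the sketch of $S_{j+1}$. We set $\hat s_i=\infty$ if $x_i$ is outside the rowspace of $X_{S_{j+1}}$. Each row costs $O(d^2+\log n)$ operations per level, and $\sum_j\E|S_j|\le2n$. This gives the stated cost.

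Let $\err_j$ be the error at level $j$, with $\err_j=0$ if $S_j$ is empty. Suppose that $\err_{j+1}\le1/5$. By (\ref{eq:normalize}) and (F3), the exact pilot $(m_i,s_i)$ from $S_{j+1}$ satisfies
\[
|\hat m_i-m_i|\le Cs_i\qquad\text{and}\qquad s_i/C\le\hat s_i\le Cs_i
\]
whenever $s_i<\infty$. Then $1+\hat\tau_i\le C(1+\tau_i)$. By (\ref{eq:shift}) and (\ref{eq:allscales}), for $l\ge1$,
\[
\Delta_i(Y_i-\hat m_i,l\hat s_i)\le\Delta_i(Y_i-m_i,Cls_i)\le Cl^3\sigma_i ,
\]
so $\hat\sigma_i\le C\sigma_i$. The value $\Gamma$ of the computed pilot is thus at most a constant times that of the exact one. Lemmas~\ref{lem:sampling} and~\ref{lem:scores}, applied conditionally on $S_j$, give
\[
\E\big[\err_j\,\mathbf 1\{S_M=\emptyset,\ \err_{j+1}\le1/5\}\big]\le Cd/\sqrt{k_j}.
\]
Consider the first level in the order of computation whose error exceeds $1/5$. By Markov's inequality, such a level occurs among $j\ge1$ with probability at most $M\cdot Cd/(M\sqrt k)$. Adding the bound for $j=0$ completes the proof.
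\end{proof}

\subsection{Bayesian regression}

By (\ref{eq:normalize}), Theorem~\ref{thm:likelihood} already gives (\ref{eq:main}) for the flat prior and every fixed $\beta$. A general prior may concentrate on a Lebesgue null set, about which an $L_1$ bound seems to say nothing. Equivariance closes this gap, because it turns the integral over parameters into an integral over data sets. If $\tL\cdot p_{\rm pre}$ cannot be normalized, we let $\widetilde p_{\rm post}=p_{\rm pre}$.

\begin{theorem}
\label{thm:posterior}
Let $X$ be arbitrary and let the errors be independent with known log-concave densities. The sketch of Theorem~\ref{thm:likelihood} has the following property for every probability distribution $p_{\rm pre}$ on $\R^d$. If $\beta\sim p_{\rm pre}$ is independent of $\xi$ and $Y=X\beta+\xi$, then
\[
\E\,\TV(p_{\rm post},\widetilde p_{\rm post})\le\frac{Cd}{\sqrt k}.
\]
In particular, $k=O(d^2/\varepsilon^2)$ observations suffice for expected error $\varepsilon$.
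\end{theorem}
\begin{proof}
Let $\mathcal K(\mathrm dT\mid y)$ be the law of the sketch $T$ given the responses, and let $\tL_T$ be the likelihood of $T$. For each $\beta$ define two measures on pairs $(y,T)$ by
\[
P_\beta=\Lik_y(\beta)\,\mathcal K(\mathrm dT\mid y)\dd y,\qquad
Q_\beta=\mathbf 1\{\err<1\}\,\tL_T(\beta)\,\mathcal K(\mathrm dT\mid y)\dd y .
\]
The first is the true joint law. The indicator in the second depends on $(y,T)$ but not on $\beta$. For each value of the internal randomness, apply (\ref{eq:change}) twice and then average. This gives
\begin{align}
\|P_\beta-Q_\beta\|_1
&=\kappa_X\,\E\iint\big|\Lik_z(b)-\mathbf 1\{\err<1\}\tL_z(b)\big|\dd b\dd z\notag\\
&=\kappa_X\,\E\iint\err\cdot\Lik_z(b)\dd b\dd z
=\E[\err]\le\frac{Cd}{\sqrt k}\label{eq:uniform}
\end{align}
for \emph{every} $\beta$.

Now fix $(y,T)$ and apply (\ref{eq:normalize}) with respect to the measure $p_{\rm pre}$. We obtain
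\[
\Big(\int\Lik_y\dd p_{\rm pre}\Big)\TV(p_{\rm post},\widetilde p_{\rm post})
\le\int\big|\Lik_y-\mathbf 1\{\err<1\}\tL_T\big|\dd p_{\rm pre}.
\]
This also holds if $\mathbf 1\{\err<1\}\tL_T$ has zero or infinite integral, since $\TV\le1$. Integrate against $\mathcal K(\mathrm dT\mid y)\dd y$. The left side becomes the expectation in the theorem. The right side becomes the prior average of (\ref{eq:uniform}).
\end{proof}

For a hierarchical prior on $\beta$, the theorem also covers the joint posterior of $\beta$ and the hyperparameters, because the law of the latter given $\beta$ is the same in both analyses. For a spike-and-slab prior it therefore covers all posterior model probabilities. The same proof gives a statement that involves no prior.

\begin{corollary}
\label{cor:lecam}
Under the assumptions of Theorem~\ref{thm:likelihood}, there is a Markov kernel that produces a vector $Y^*\in\R^n$ from the sketch such that, for every $\beta$, the laws of $Y^*$ and $Y$ are within total variation distance $Cd/\sqrt k$. The kernel may depend on $X$ and the $f_i$, but not on $\beta$.
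\end{corollary}
\begin{proof}
Let $Q$ be the average of $Q_\beta$ over a standard Gaussian $\beta$. It is a finite measure by (\ref{eq:uniform}). On $\{\err<1\}$ the function $\tL_T$ has a finite positive Gaussian integral. Hence each $Q_\beta$ has a density with respect to $Q$ that depends only on $T$. The conditional law of $y$ given $T$ under $Q$ is therefore also the conditional law under each $Q_\beta$. We use it as the kernel.

This kernel maps the $T$-marginal of $Q_\beta$ to the $y$-marginal of $Q_\beta$. Replacing each of these two marginals by that of $P_\beta$ costs at most $\|P_\beta-Q_\beta\|_1$ in $L_1$ norm. The claim follows from (\ref{eq:uniform}).
\end{proof}

\subsection{A matching lower bound}
\label{sec:lower}

If the design is known and the errors are standard Gaussian, the $d$ numbers $X^TY$ are sufficient. We now show that for Laplace errors the order $d^2/\varepsilon^2$ is necessary, even with the design known. A \emph{$B$-bit summary} is a message with at most $2^B$ possible values, computed from $(X,Y)$. A decoder turns the message and $X$ into a distribution $q$. Encoder and decoder know the prior, may share randomness independent of the data, and have no computational restrictions.

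\begin{theorem}
\label{thm:lower}
For every $A>0$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $d^{-A}\le\varepsilon\le c$. Let $\beta$ be uniform on $\{-1,1\}^d$ and let the errors have the density $\frac12e^{-|r|}$. Then there is a design with $n\le d^3/\varepsilon^4$ rows for which every $B$-bit summary with $\E\,\TV(p_{\rm post},q)\le\varepsilon$ satisfies
\[
B\ge c\,\frac{d^2}{\varepsilon^2}\log\frac d\varepsilon .
\]
\end{theorem}
\begin{proof}
We arrange that about $d^2/\varepsilon^2$ observations have a kink within the range of the prior, and show that the summary must identify a constant fraction of them.

Let $J=\lceil4A\rceil+4$ and $N=\lfloor d/J\rfloor$. Let $\theta\in(0,1/2]$ be a small constant to be fixed below, and assume $\varepsilon\le\theta^4/2$. Until $\theta$ is fixed, constants depend only on $J$. Put
\[
h=\Big\lfloor\frac{N^2\theta^{12}}{\varepsilon^4}\Big\rfloor,\qquad
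n=Nh,\qquad\alpha=h^{-1/2},\qquad m=n\alpha,\qquad\eta^2=n\alpha^3 .
\]
Then $n\le d^3/\varepsilon^4$, $\varepsilon/\theta^3\le\eta\le2\varepsilon/\theta^3\le\theta$, $\alpha=\eta^2/N$ and $m=N^2/\eta^2$. For large $d$ we also have $h\le N^{J-1}$ and $J\alpha\le1$.

\emph{The design.} Identify $JN$ of the coordinates with $[J]\times\mathbb Z_N$. Each tuple in $\mathbb Z_N^J$ then describes a set of $J$ coordinates. Take $h$ of the $N^{J-1}$ orbits of tuples under addition of $(1,\dots,1)$. This gives distinct sets $E_1,\dots,E_n$ such that each of the $JN$ coordinates lies in exactly $h$ of them. Let $x_i$ have independent uniform entries $\pm\alpha$ on $E_i$ and zeros elsewhere. If every choice of these signs admits a $B$-bit summary with error at most $\varepsilon$, then so does the random design. It thus suffices to bound $B$ for the random design.

Let $\varsigma_i$ be the sign of $Y_i$ and let $D_i(b)=2(\varsigma_ix_i^Tb-|Y_i|)_+$. Since $|Y_i-x_i^Tb|=|Y_i|-\varsigma_ix_i^Tb+D_i(b)$, the posterior $p=p_{\rm post}$ satisfies
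\[
p(b)\propto\gamma(b)\exp\Big(-\sum_iD_i(b)\Big),\qquad
\gamma(b)\propto e^{\lambda^Tb},\qquad\lambda=\sum_i\varsigma_ix_i .
\]
Here $\gamma$ is a product distribution on $\{-1,1\}^d$. Let $F=\log(\gamma/p)$.

\emph{Recovering $F$.} Because of the random signs in the design, the variables $D_i(\beta)$ are independent and identically distributed. They lie in $[0,2J\alpha]$ and are nonzero with probability at most $J\alpha$. Let $R(b)=\sum_i(D_i(b)-\E D_i(\beta))$. Then $R(\beta)$ has variance at most $C\eta^2$ and summands bounded by $2J\eta$. Multiplying their moment generating functions gives $\E\,e^{|R(\beta)|/\eta}\le C$.

Given $(X,Y)$, the vector $\beta$ has law $p$. So with probability at least $0.9$ we have $\E_pe^{|R|/\eta}\le C$. On this event Jensen's inequality gives $|\log\E_pe^R|\le C\eta$. As $F=R-\log\E_pe^R$ and $\eta\le1/2$, it follows that
\[
\E_\gamma F^4=\E_p\big[e^FF^4\big]\le C\eta^4 .
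\]
With probability at least $0.9$ we also have $\TV(p,q)\le10\varepsilon$. Let $\bar F$ and $\hat F$ be $F$ and $\log(\gamma/q)$, respectively, clipped to $[-\eta/\theta,\eta/\theta]\subseteq[-1,1]$. The clipped logarithm is $e$-Lipschitz on $[0,\infty)$. Applying this to $p/\gamma$ and $q/\gamma$ shows that $\E_\gamma|\bar F-\hat F|\le2e\TV(p,q)$. On both events together,
\begin{equation}
\label{eq:Fhat}
\E_\gamma(F-\hat F)^2\le\frac{2\theta^2}{\eta^2}\,\E_\gamma F^4+\frac{4\eta}{\theta}\,\E_\gamma|\bar F-\hat F|
\le C\theta^2\eta^2+\frac{C\eta\varepsilon}{\theta}\le C\theta^2\eta^2 .
\end{equation}

\emph{Locating the kinks.} The functions
\[
\chi_i(b)=\prod_{j\in E_i}(b_j-\tanh\lambda_j)\cosh\lambda_j
\]
are orthonormal in $L_2(\gamma)$. Up to a constant, $F=\sum_lD_l$. For $l\neq i$, the function $D_l$ does not depend on some coordinate in $E_i$. Hence $\langle F,\chi_i\rangle=\langle D_i,\chi_i\rangle$. This equals the coefficient of $\prod_{j\in E_i}b_j$ in the multilinear expansion of $D_i$, divided by $\prod_{j\in E_i}\cosh\lambda_j$.

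Let $\mathcal I=\{i:|Y_i|<J\alpha\}$. For $i\notin\mathcal I$, the function $D_i$ vanishes on the cube and $\langle F,\chi_i\rangle=0$. If $J-2<|Y_i|/\alpha<J-1$, then $D_i$ is nonzero for exactly one sign pattern on $E_i$, where it is at least $2\alpha$. Its top coefficient then has absolute value at least $2^{1-J}\alpha$.

Given $\beta$, each $\lambda_j$ is a sum of at most $h$ independent terms $\pm\alpha$ whose means are $O(\alpha^2)$. Thus $\E\lambda_j^2\le C$. By Markov's inequality there is a constant $L$ such that, with probability at least $0.9$, at least half of the rows have $|\lambda_j|\le L$ for all $j\in E_i$.

Let $\mathcal G$ consist of $X$, $\beta$, the signs $\varsigma_i$ and the shared randomness. It determines $\lambda$. Given $\mathcal G$, the variables $|Y_i|$ are independent, with densities between $c$ and $C$ on $[0,J\alpha]$. For large $d$, Chebyshev's inequality therefore shows the following, except on a further event of probability at most $0.1$:
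\[
|\mathcal I|\le Cm,\qquad\text{and}\qquad|\langle F,\chi_i\rangle|\ge2c_2\alpha\ \text{ for at least }c_1m\text{ indices }i\in\mathcal I .
\]
Here $c_1,c_2>0$ depend only on $J$. Define $\hat{\mathcal I}=\{i:|\langle\hat F,\chi_i\rangle|\ge c_2\alpha\}$. By (\ref{eq:Fhat}) and Bessel's inequality, at most $C\theta^2\eta^2/\alpha^2=C\theta^2m$ indices have $|\langle F-\hat F,\chi_i\rangle|\ge c_2\alpha$. Fix $\theta$ so that this number is at most $c_1m/2$. Then, with probability at least $0.6$,
\begin{equation}
\label{eq:overlap}
|\hat{\mathcal I}|\le Cm\qquad\text{and}\qquad|\hat{\mathcal I}\cap\mathcal I|\ge c_1m/2 .
\end{equation}

\emph{Counting.} The set $\hat{\mathcal I}$ is determined by $\mathcal G$ and the message. Given $\mathcal G$, the indices belong to $\mathcal I$ independently, each with probability at most $C\alpha$. For the set belonging to any fixed message, a union bound over its subsets shows that (\ref{eq:overlap}) has probability at most $2^{Cm}(C\alpha)^{c_1m/2}$. Summing over the messages gives
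\[
0.6\le2^{B+Cm}(C\alpha)^{c_1m/2}.
\]
As $\alpha\le1/N$, for large $d$ this implies $B\ge cm\log N$. The claim follows from $m\ge cd^2/\varepsilon^2$ and $\log(d/\varepsilon)\le(1+A)\log d$.
\end{proof}

On this instance an index takes $O(\log(d/\varepsilon))$ bits. If responses, weights and the coefficients of $\psi$ are stored with the same precision, a sketch of size $k$ is a summary of $O((k+d)\log(d/\varepsilon))$ bits. Every such sketch with expected error $\varepsilon$ must therefore have $k=\Omega(d^2/\varepsilon^2)$, which is the number of observations used in Theorem~\ref{thm:posterior}.

\section{Conclusion}

For linear regression with independent errors from known log-concave densities, $O(d^2/\varepsilon^2)$ weighted observations and an affine correction are $\varepsilon$-sufficient. This holds for every design and every sample size. One sketch serves all proper priors, each on average over its prior predictive distribution. Laplace errors show that the size is of the right order when $d$ is large and $\varepsilon$ is small but at least $d^{-O(1)}$.

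Our results do not cover an unknown error scale or errors that are not log-concave. Under misspecification Lemma~\ref{lem:sampling} still bounds the error of the likelihood in terms of $\Gamma$, but the bound $\E\,\Gamma=O(d)$ uses the model. The upper bound is stated in exact arithmetic. We also do not know whether a single pass over the data can give the same guarantee with memory independent of $n$.

\end{document}
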